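# Narrow Guides Suffice: Sharp Guarantees for Weak-to-Strong Target Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolating the regression target away from a frozen weak denoiser accelerates diffusion training, but the existing guarantee excludes the narrower guides used in practice: it requires the guide to share the eigenfunctions of the main kernel. We remove this requirement and quantify the gain. Among random guides whose mean kernel is dominated by the main kernel, we characterize those that help in expectation for every target and training horizon. They include Gaussian random-feature guides of every width. When such a guide is trained for at most half the main horizon, extrapolation with strength $\alpha$ lowers the expected posterior-mean error by at least $\alpha S-\alpha^2G$. Here $S$ is the baseline's loss decrease per unit of log training time, and $G$ is the loss gap between guide and baseline. The resulting range $S/G$ and gain $S^2/(4G)$ have optimal constants, and they give a test for beating the baseline at equal total compute. We also treat fixed guides with mismatched kernels, obtain a two-sided scaling law in the guide's width, and transfer the gains to a guide and main model trained on one finite sample.

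## 1 Introduction

A weak diffusion model can improve a strong one. Autoguidance (Karras et al., 2024) uses the weak model during sampling. SWIFT (He et al., 2026) uses it during training, by moving each regression label away from the weak prediction.

He et al. analyze this procedure under population kernel gradient flow. Their Theorem 1 shows that sufficiently mild extrapolation lowers the posterior-mean error when the guide is an earlier checkpoint of the baseline. Their default guide, however, is a narrower network, and they note that general width reduction falls outside their analysis. The theorem also leaves the guide's cost uncharged, and its useful range is given through spectral coefficients of the unknown posterior mean. This leaves the following question:

> *Which guides make target extrapolation work, and when is the gain large enough to pay for the guide?*

The difficulty is that a narrow model mixes kernel modes. It can copy a large, well-learned component of the target into directions that the main model is still learning, and so reverse the sign of the correction. We show that this can happen even when the two kernels agree up to a factor $1+o(1)$. For a Gaussian guide, however, the mixing cancels on average, and each mode is learned more slowly than at full width. Narrowing then preserves the first-order benefit and costs only a second-order term.

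Our **contributions** are:

- **An exact criterion and a sharp gain.** We characterize the dominated guides that always help. We bound the useful range and the gain by two loss statistics, with optimal constants (Theorem 1).
- **Fixed, non-commuting guides.** Under power laws, a constant kernel mismatch is tolerated when the risk decays as $T^{-\beta}$ with $\beta<1$. For $\beta>1$, the tolerance is of exact order $T^{(1-\beta)/2}$ (Theorem 2).
- **Width, cost, and data.** We determine how the gain scales with width, charge for the guide's compute, and cover a single draw of the guide and a shared finite sample (Section 5).

## 2 Target Extrapolation with a Separate Guide Kernel

### 2.1 Preliminaries

Let $(x_0,x_t)$ be a clean–noisy pair in $\mathbb R^d\times\mathbb R^d$ with $\mathbb E|x_0|^2<\infty$. Let $f(x)=\mathbb E[x_0\mid x_t=x]$ be the posterior mean. Function norms are those of $\mathcal H_2=L^2(P_{x_t};\mathbb R^d)$.

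A bounded, measurable, positive-semidefinite kernel $\mathsf K$ has a trace-class integral operator $L$ on $L^2(P_{x_t})$. Operators act coordinatewise on $\mathcal H_2$, while traces and ranks refer to their scalar versions. We write $\kappa_1\ge\kappa_2\ge\cdots$ for the positive eigenvalues of $L$, $u_j$ for orthonormal eigenfunctions, and $f_j=\mathbb E[f(x_t)u_j(x_t)]$.

**Training.** Population gradient flow from zero, run for time $s$ on a label with conditional mean $g$, returns $H_sg$, where $H_s=I-e^{-sL}$ (He et al., 2026, Section 4). Ordinary training therefore has learning curve
$$\rho(s)=\|e^{-sL}f\|^2 .$$
SWIFT replaces the label $x_0$ by $x_0+\alpha\,(x_0-\mathcal D_{\rm weak}(x_t))$.

**Power laws.** Some statements use the standard condition
$$\kappa_j\asymp j^{-a},\qquad |f_j|^2\asymp j^{-1-a\beta},\qquad f\perp\ker L,\tag{P}$$
with $a>1$ and $\beta>0$. Then $\rho(T)\asymp T^{-\beta}$ for $T\ge1$, and $f$ lies in the RKHS exactly when $\beta>1$. Implied constants depend only on $a$, $\beta$, and the constants in (P).

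### 2.2 Modeling a Narrow Guide

The guide has its own kernel, with operator $L_g$. The *Gaussian guide of width $m$* draws independent $z_j\sim\mathcal N(0,I_m)$ and uses
$$\Phi v=\frac1{\sqrt m}\sum_j\sqrt{\kappa_j}\,\langle z_j,v\rangle\,u_j\quad(v\in\mathbb R^m),\qquad L_g=\Phi\Phi^*.\tag{1}$$
It trains $m$ random linear combinations of the main model's features. This is a common model of width in scaling-law theory (Bordelon et al., 2024; Lin et al., 2024), and it is defined for every kernel and data law. If $L$ has more than $m$ distinct positive eigenvalues, $L_g$ almost surely fails to commute with $L$.

## 3 From Shared Kernels to Narrow Guides

### 3.1 The Commuting Analysis

He et al. (2026) take $L_g=L$ and freeze the guide at a time $T_g<T$. If $H_Tf\ne0$, they prove that the guide is worse than the baseline and that all sufficiently small $\alpha>0$ improve on the baseline. Their appendix allows commuting responses, including $L_g=PL$ for a spectral projection $P$. Both choices of $L_g$ are special cases of Theorem 1.

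Their finite-sample formula assumes that the label noise remains centered after conditioning on the guide. This can fail when the guide has seen the same labels. Proposition 6 does not need that assumption.

### 3.2 Comparison with Distillation Theory

Refitting a model's residual goes back to twicing (Tukey, 1977). The closest quantitative result is due to Dang et al. (2026). When teacher and student use the same ridge estimator, they show that optimal label mixing gains exactly $\lambda^2R'(\lambda)^2/(4D)$. Here $R(\lambda)$ is the ridge risk and $D$ is the squared distance between the teacher and its refit. Roy et al. (2026) give a counterpart for rectified flow. Our bound $S^2/(4G)$ has the same slope-squared form, but our guide differs from the baseline in both kernel and training time, so their derivative identity is unavailable.

Medvedev et al. (2025), Wu et al. (2026), and Oliveira and Paquette (2026) study random-feature teachers. Their students imitate the teacher, which is the case $\alpha=-1$, and the benchmark is the teacher. Our benchmark is the strong model trained on clean labels.

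Several of our tools are established. Symmetry is used to diagonalize expected Gaussian projections by Gower (2016) and Dereziński and Rebrova (2022). Condition (5) below is the spectral approximation of Avron et al. (2017). Contour integrals are used to compare spectral filters by Li et al. (2024). Our upper bound for narrow guides adapts the range-finder argument of Halko et al. (2011), and our sampling estimate follows the operator approach to early stopping (Yao et al., 2007).

## 4 Why a Narrow Guide Can Help

**Assumption 1 (Matched main runs, separate guide kernel).** The baseline and the SWIFT predictor follow population gradient flow from zero with operator $L$ for time $T>0$. The guide follows population gradient flow from zero on the clean label for time $T_g\ge0$, with a bounded, possibly random operator $L_g\succeq0$.

The guide and the SWIFT predictor are thus
$$\mathcal D_{\rm weak}=(I-e^{-T_gL_g})f,\qquad \mathcal D^{(\alpha)}=H_T\big[f+\alpha(f-\mathcal D_{\rm weak})\big].$$
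Let $R(\alpha)=\mathbb E\|\mathcal D^{(\alpha)}-f\|^2$, with expectation over $L_g$. This is the mean error of one trained model, without ensembling, and $R(0)=\rho(T)$.

**Two loss statistics.** Define the *slope* and the *gap* by
$$S=-T\rho'(T),\qquad G=\mathbb E\|\mathcal D_{\rm weak}-f\|^2-\rho(T).$$
Posterior-mean error and denoising MSE differ by a constant, which cancels in both. Hence $S$ and $G$ are determined by ordinary denoising losses, before any SWIFT run. The slope is positive exactly when $H_Tf\ne0$.

**The same-kernel reference.** For $L_g=L$, the gap is $G_0=\rho(T_g)-\rho(T)$, and the learning curve determines the whole risk:
$$R_{\rm same}(\alpha)=\rho(T)-2\alpha\Big[\rho\big(\tfrac{T+T_g}2\big)-\rho\big(T+\tfrac{T_g}2\big)\Big]+\alpha^2\Big[\rho(T_g)-2\rho\big(T_g+\tfrac T2\big)+\rho(T_g+T)\Big].\tag{2}$$

**Theorem 1 (Sharp improvement from a dominated guide).** *Under Assumption 1, fix the input law, $L$, $T_g$, and the law of $L_g$. Suppose $\mathbb EL_g\preceq L$. The following are equivalent, where $f$ ranges over all elements of $\mathcal H_2$ with $Lf\neq0$.*

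*(a) The mean operator $\mathbb E\,e^{-T_gL_g}$ commutes with $L$.*

*(b) For every $f$ and every $T>0$, some $\alpha>0$ gives $R(\alpha)<R(0)$.*

*(c) For every $f$, every positive $T\ge2T_g$, and every $\alpha\ge0$,*
$$\boxed{R(\alpha)\le R(0)-\alpha S+\alpha^2G.}\tag{3}$$

*If they hold, then for all $T>0$ and $\alpha\ge0$ we have $G\ge G_0$ and*
$$R(\alpha)\le R_{\rm same}(\alpha)+\alpha^2(G-G_0).\tag{4}$$
*They hold for the Gaussian guide of every width $m\ge1$.*

*In (c), every $0<\alpha<S/G$ improves on the baseline, and $\alpha=S/(2G)$ gains at least $S^2/(4G)$. Neither this range nor this gain can be enlarged by a universal factor greater than one, even for $L_g=L$.*

Appendix A.2 gives the proof. By (4), narrowing the guide costs at most $\alpha^2$ times the guide's own additional loss. No eigenvalue decay or smoothness is assumed.

For a deterministic $L_g\preceq L$ and $T_g>0$, the theorem shows that improvement for all targets and horizons forces $L_gL=LL_g$. Nevertheless, *every* such guide satisfies (3) on average over independent uniform sign changes of the coefficients $f_j$, with $G$ averaged likewise (Appendix A.2). This includes a guide that keeps an arbitrary subset of the main model's features.

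**A fixed guide and a fixed target.** Averaging can be replaced by closeness of the kernels at the resolution reached in training:
$$-\epsilon(I+T_gL)\preceq T_g(L_g-L)\preceq\epsilon(I+T_gL).\tag{5}$$
The tolerated mismatch depends on a third statistic of the learning curve,
$$Q=\langle f,(I+T_gL)^{-1}f\rangle=\int_0^\infty e^{-s}\rho(sT_g/2)\,ds .$$

**Theorem 2 (Tolerance to kernel mismatch).** *Under Assumption 1, let $L_g$ be deterministic and $T_g\le T/2$.*

*(i) If (5) holds with $\epsilon\le1/4$, put $\eta=4\epsilon\sqrt Q$. For all $\alpha\ge0$,*
$$R(\alpha)\le R(0)-\alpha\big(S-\eta\sqrt S\big)+\alpha^2\big(\sqrt{G_0}+\eta\big)^2.$$

*For the remaining parts, assume (P) and $T_g=T/2$.*

*(ii) If $\beta\ne1$, there are $c,\alpha_0>0$ with the following property. For every $T\ge1$, condition (5) with $\epsilon\le c\min\{1,T^{(1-\beta)/2}\}$ implies $R(\alpha_0)\le(1-c)R(0)$.*

*(iii) If $\beta>1$ and $d=1$, there is $c'>0$ with the following property. For every large $T$, some guide with*
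$$(1-\epsilon)L\preceq L_g\preceq(1+\epsilon)L,\qquad\epsilon=c'T^{(1-\beta)/2},$$
*is weaker than the baseline and gives $R(\alpha)>R(0)$ for every $\alpha>0$.*

The proof is in Appendix A.3. The change of behavior occurs at the exponent where the target enters the RKHS.

Theorem 2 also covers non-Gaussian features. Let $L_g=m^{-1}\sum_{k\le m}\psi_k\otimes\psi_k$ for i.i.d. features with $\mathbb E\,\psi\otimes\psi=L$ and $T_g\langle\psi,(I+T_gL)^{-1}\psi\rangle\le\Lambda$. Features with $\|\psi\|\le1$ allow $\Lambda=T_g$. Apply Fact A.3 to $\sqrt{T_g}(I+T_gL)^{-1/2}\psi_k$. It gives (5) with probability at least $1-\delta$ once $m\gtrsim\Lambda\epsilon^{-2}\log((2+\Lambda)/\delta)$.

## 5 Width, Cost, and Finite Data

### 5.1 How to Choose the Width and $\alpha$

Let $\alpha^\star=\sup\{\alpha:R(\alpha)<R(0)\}$ be the end of the useful range. The best coefficient is $\alpha^\star/2$.

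**Theorem 3 (Scaling law for the guide's width).** *Assume (P) with $0<\beta<1$, and use the Gaussian guide with $T_g=T/2$. Uniformly over $m\ge1$ and $T\ge1$,*
$$\alpha^\star\;\asymp\;1-\frac{\min_\alpha R(\alpha)}{R(0)}\;\asymp\;\frac SG\;\asymp\;\min\Big\{1,\Big(\frac{m^a}T\Big)^{\beta}\Big\}.$$

A width of order $T^{1/a}$, the number of modes the baseline has learned, is therefore necessary and sufficient to remove a constant fraction of the error. A much narrower guide still helps if $\alpha$ is reduced, but hurts at fixed $\alpha$. The theorem also shows that (3) gives the correct order at every width (proof in Appendix A.4).

In practice the guide is drawn once. Write $S=\sum_jS_j$, where $S_j=2T\kappa_je^{-2T\kappa_j}|f_j|^2$. The ratio $N_T=S/\max_jS_j$ measures how many modes are currently being learned.

**Proposition 4 (One draw of the guide).** *Use the Gaussian guide of any width, with $T_g\le T/2$ and $S>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta-(16+128\,G/S)/N_T$,*
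$$\|\mathcal D^{(\alpha)}-f\|^2\le R(0)-\alpha S/4+\alpha^2G/\delta\qquad\text{for all }\alpha\ge0.$$

In the setting of Theorem 3 with $m\gtrsim T^{1/a}$, the failure probability is at most $\delta+O(T^{-1/a})$ (Appendix A.5).

### 5.2 Longer Training and the Cost of the Guide

Suppose that preparing and evaluating the guide adds a fraction $\omega\ge0$ to the training cost. The fair comparison is then a baseline trained to time $(1+\omega)T$. Since $\rho$ is convex, $\rho((1+\omega)T)\ge R(0)-\omega S$. Combining this with (3) gives the following.

**Corollary 5 (Equal total compute).** *Under Theorem 1(c), $R(\alpha)<\rho((1+\omega)T)$ whenever $\omega<\alpha-\alpha^2G/S$. Such an $\alpha$ exists whenever $\omega<S/(4G)$.*

When the learning curve is known, (4) is more precise. Suppose that $s\rho(s)$ has a positive finite limit and $T_g=T/2$. As $T\to\infty$, (2) gives
$$R_{\rm same}(\alpha)/R(0)\to1-\tfrac{16}{15}\alpha+\tfrac23\alpha^2 .$$
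As an illustration, take the values $\alpha=0.4$ and $\omega=0.22$ reported by He et al. A Gaussian guide with up to $2.8$ times the baseline's error yields at most $(0.808+o(1))R(0)$. The equal-cost baseline reaches only $(1/1.22+o(1))R(0)\approx0.820\,R(0)$.

### 5.3 Training Both Models on the Same Sample

Now let the guide and both main runs use empirical gradient flow on the same $n$ i.i.d. pairs. Call the resulting predictor $\widehat{\mathcal D}^{(\alpha)}$. Suppose $\mathbb E[|x_0-f(x_t)|^2\mid x_t]\le\sigma^2$, and define
$$V(L)=\sigma^2\operatorname{tr}\big[TL(I+TL)^{-1}\big]+T\langle f,(I+TL)^{-1}f\rangle .$$

**Proposition 6 (Shared data).** *Fix any two kernels bounded by one, with separable RKHSs. Let $T_g=T/2$, $\delta\in(0,1)$, and $\ell=\log((2+T)/\delta)$. There is a universal $c$ such that, if $n\ge cT\ell$, then with probability at least $1-\delta$,*
$$\|\widehat{\mathcal D}^{(\alpha)}-\mathcal D^{(\alpha)}\|^2\le c(1+\alpha)^2\,\frac{\ell+1/\delta}{n}\,\big(V(L)+V(L_g)\big)\qquad\text{for all }\alpha\ge0.$$

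Appendix A.6 gives the proof. By the triangle inequality, a constant-factor population gain survives once this bound is a small multiple of $R(0)$. For example, take $L_g=L$, fixed $\delta$, and (P) with $\beta\ne1$. Then it suffices that
$$n\gtrsim\big(\sigma^2T^{\beta+1/a}+T^{\max\{1,\beta\}}\big)\log(2+T).$$

## 6 Conclusion

Target extrapolation does not need a guide that shares the main model's eigenfunctions. For dominated guides, the exact requirement is that mode mixing cancel on average. The baseline's slope and the guide's loss gap then certify a useful range, a gain, and an affordable overhead. Whether these two statistics remain predictive when features are learned is an open question.

## Reproducibility statement

The paper contains no experiments. Appendix A contains the proofs and states the external results they use.

## AI use statement

This paper, including its proofs, was written by a language model.

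## Appendix A: Proofs and Extensions

**Overview.** Appendix A.1 reduces the risk to two coefficients. Appendices A.2–A.4 prove Theorems 1–3, and Appendices A.5–A.6 prove the two propositions. Appendix A.7 records the limitations.

### A.1 The risk quadratic and the learning curve

Write
$$B=e^{-T_gL_g},\qquad w=Bf=f-\mathcal D_{\rm weak},\qquad p=e^{-TL}H_Tf,$$
with coefficients $w_j$ and entries $B_{ij}=\langle u_i,Bu_j\rangle$. For each mode, set
$$\tau_j=T\kappa_j,\quad r_j=e^{-\tau_j},\quad h_j=1-r_j,\quad\gamma_j=r_jh_j,\quad y_j=e^{-T_g\kappa_j}.$$
Then $p=\sum_j\gamma_jf_ju_j$ and $S_j=2\tau_jr_j^2|f_j|^2$.

Since $\mathcal D^{(\alpha)}-f=-e^{-TL}f+\alpha H_Tw$, we have, as in He et al.,
$$\|\mathcal D^{(\alpha)}-f\|^2=\rho(T)-2\alpha A+\alpha^2C,\qquad A=\langle p,w\rangle,\quad C=\|H_Tw\|^2.\tag{A.1}$$
For $L_g=L$, these coefficients are
$$A_0=\sum_j\gamma_jy_j|f_j|^2,\qquad C_0=\sum_jh_j^2y_j^2|f_j|^2.$$
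Expanding $h_j=1-r_j$ gives (2).

**Lemma A.1 (Slope and gap bounds).** *If $T_g\le T/2$, then*
$$2\gamma_jy_j|f_j|^2\ge S_j,\qquad\gamma_j^2|f_j|^2\le S_j/4,\qquad C_0\le G_0.$$
*In particular, $2A_0\ge S$ and $\|p\|^2\le S/4$.*

*Proof.* We have $y_j^2\ge r_j$, so
$$2\gamma_jy_j\ge2r_j^{3/2}(1-r_j)=4r_j^2\sinh(\tau_j/2)\ge2\tau_jr_j^2.$$
Cauchy–Schwarz gives $h_j^2=(\int_0^{\tau_j}e^{-s}ds)^2\le\tau_j/2$, which proves the second bound. Finally,
$$h_j^2y_j^2\le(1-r_j)y_j^2\le y_j^2-r_j^2 .$$
Multiplying by $|f_j|^2$ and summing gives $C_0\le G_0$. ∎

**Power-law sums.** Assume (P), $T\ge1$, and $T_g=T/2$. The modes with $j\asymp T^{1/a}$ have $\tau_j\asymp1$ and carry energy of order $T^{-\beta}$. Splitting each sum at this index gives
$$\rho(T)\asymp\rho(T/2)\asymp S\asymp C_0\asymp G_0\asymp T^{-\beta}.\tag{A.2}$$
Splitting at $j\asymp\lambda^{-1/a}$ gives, for $0<\lambda\le2$ and $\beta\ne1$,
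$$\sum_j\min\{1,\lambda/\kappa_j\}\,|f_j|^2\asymp\lambda^{\min\{\beta,1\}}.\tag{A.3}$$
In particular, $Q\asymp T^{-\min\{\beta,1\}}$ for $\beta\neq1$.

### A.2 Dominated guides and proof of Theorem 1

For $v\in\ker L$, domination gives $\mathbb E\langle v,L_gv\rangle=0$. By separability, $L_g$ almost surely vanishes on $\ker L$, and $B$ is the identity there. Put $\bar B=\mathbb EB$, so that $0\preceq\bar B\preceq I$.

**(a) implies (b), (c), and (4).** The eigenspaces of $L$ with positive eigenvalue are finite-dimensional and invariant under $\bar B$. We may therefore choose the $u_j$ so that $\bar Bu_j=b_ju_j$. Apply Jensen's inequality first to the spectral measure of $L_g$ at $u_j$, and then to the law of $L_g$:
$$b_j\ge\mathbb E\,e^{-T_g\langle u_j,L_gu_j\rangle}\ge e^{-T_g\mathbb E\langle u_j,L_gu_j\rangle}\ge y_j .$$
Since $\mathbb Ew_j=b_jf_j$, it follows that
$$\mathbb EA=\sum_j\gamma_jb_j|f_j|^2\ge A_0,\qquad \mathbb E|w_j|^2\ge b_j^2|f_j|^2\ge y_j^2|f_j|^2.\tag{A.4}$$
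The components in $\ker L$ cancel from $G-G_0$, so
$$G-G_0=\sum_j\big(\mathbb E|w_j|^2-y_j^2|f_j|^2\big).$$
Every summand is nonnegative by (A.4). Hence $G\ge G_0$, and $h_j\le1$ gives
$$\mathbb EC-C_0=\sum_jh_j^2\big(\mathbb E|w_j|^2-y_j^2|f_j|^2\big)\le G-G_0.$$
Taking expectations in (A.1) proves (4). If $Lf\ne0$, then $A_0>0$, which proves (b). If also $T\ge2T_g$, Lemma A.1 gives $2\mathbb EA\ge S$ and $\mathbb EC\le G$, which proves (c).

**Each of (b) and (c) implies (a).** Either condition forces $\mathbb EA>0$ for all large $T$ and all $f$ with $Lf\ne0$. Fix $\kappa_i>\kappa_j$, and let $f$ equal $s_1u_i+s_2u_j$ in one output coordinate and zero in the others. Then
$$\mathbb EA=\gamma_i\bar B_{ii}s_1^2+(\gamma_i+\gamma_j)\bar B_{ij}s_1s_2+\gamma_j\bar B_{jj}s_2^2 .$$
This form is positive definite, and the diagonal entries of $\bar B$ are at most one. Therefore
$$|\bar B_{ij}|\le\frac{2\sqrt{\gamma_i\gamma_j}}{\gamma_i+\gamma_j}\le2\sqrt{\gamma_i/\gamma_j}\longrightarrow0\qquad(T\to\infty).$$
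The operator $\bar B$ does not depend on $T$, so $\bar B_{ij}=0$. Since $\bar B$ is also the identity on $\ker L$, it commutes with $L$.

**Gaussian guides.** Equation (1) gives $\mathbb EL_g=L$. Replacing $z_j$ by $-z_j$ preserves the law of $L_g$ and conjugates it by the reflection $u_j\mapsto-u_j$. Thus, for every bounded continuous $F$,
$$\mathbb E\langle u_i,F(L_g)u_j\rangle=0\qquad(i\ne j).\tag{A.5}$$
In particular, (a) holds.

**Sharpness.** Take $L_g=L$, $T_g=T/2$, and two modes, which can be realized on a two-point input space. Fix $\nu>0$ and set $|f_1|^2=e^{\tau_1}$ and $|f_2|^2=\nu/(2\tau_2)$. As $\tau_1\to\infty$ and $\tau_2\to0$,
$$S\to\nu,\qquad2A_0\to\nu,\qquad C_0\to1,\qquad G\to1+\nu/2 .$$
The exact range is $2A_0/C_0$, and the exact best gain is $A_0^2/C_0$. Their ratios to $S/G$ and $S^2/(4G)$ both tend to $1+\nu/2$. Letting $\nu\to0$ completes the proof. ∎

**Random signs of the target.** Fix $L_g\preceq L$, and let $U$ multiply the $u_j$ by independent uniform signs and fix $\ker L$. The pair $(Uf,L_g)$ has the same guide, baseline, and SWIFT errors as the pair $(f,UL_gU)$. The guide $UL_gU$ is dominated, and $\mathbb E[UBU]$ is diagonal. Theorem 1 therefore gives the averaged form of (3) stated in Section 4.

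### A.3 Kernel perturbations and proof of Theorem 2

**Lemma A.2 (Relative perturbation of the flow).** *Let $X$ and $X+\Delta$ be bounded positive-semidefinite operators, and let $M=I+X$. Suppose $-\epsilon M\preceq\Delta\preceq\epsilon M$ with $\epsilon\le1/4$. Then*
$$\|M^{1/2}(e^{-X-\Delta}-e^{-X})M^{1/2}\|\le4\epsilon,\qquad\|M^{1/2}(e^{-X-\Delta}-e^{-X}-Z)M^{1/2}\|\le4\epsilon^2,$$
*where $Z=-\int_0^1e^{-sX}\Delta e^{-(1-s)X}ds$ is the term linear in $\Delta$.*

*Proof.* Let $\Gamma$ consist of the rays $z=-1+se^{\pm i\pi/3}$, $s\ge0$, oriented to enclose $[0,\infty)$. For every bounded $Y\succeq0$,
$$e^{-Y}=\frac1{2\pi i}\int_\Gamma e^{-z}(z-Y)^{-1}dz,\qquad\frac1{2\pi}\int_\Gamma|e^{-z}|\,|dz|=\frac{2e}\pi .$$
For $z\in\Gamma$ and $\xi\ge0$, we have $|z-\xi|\ge(1+\xi)\sqrt3/2$. Put $W=(z-X)^{-1}$ and $W'=(z-X-\Delta)^{-1}$. Using $M\preceq\frac43(M+\Delta)$ for the second bound, we obtain
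$$\|M^{1/2}WM^{1/2}\|\le\tfrac2{\sqrt3},\qquad\|M^{1/2}W'M^{1/2}\|\le\tfrac43\cdot\tfrac2{\sqrt3},\qquad\|M^{-1/2}\Delta M^{-1/2}\|\le\epsilon .$$
Now integrate the identities
$$W'-W=W'\Delta W=W\Delta W+W'\Delta W\Delta W .$$
The term $W\Delta W$ produces the linear term $Z$. The two resulting constants are $\frac{2e}\pi\cdot\frac{16}9<4$ and $\frac{2e}\pi\cdot\frac{16}9\cdot\frac2{\sqrt3}<4$. ∎

**Part (i).** Lemma A.2 with $X=T_gL$ gives
$$\|w-e^{-T_gL}f\|\le4\epsilon\|M^{-1/2}f\|=\eta .$$
By Lemma A.1,
$$2A\ge2A_0-2\|p\|\eta\ge S-\eta\sqrt S,\qquad\sqrt C\le\sqrt{C_0}+\eta\le\sqrt{G_0}+\eta.$$
Substitute these bounds into (A.1).

**Part (ii).** By (A.2) and (A.3), $\sqrt{S/Q}\asymp\min\{1,T^{(1-\beta)/2}\}$. For small $c$, we therefore have $\epsilon\le1/4$ and $\eta\le\sqrt S/2$. Part (i) and $G_0\asymp S$ give
$$R(\alpha)\le R(0)-\alpha S/2+c_1\alpha^2S$$
for a constant $c_1$. Take $\alpha_0=1/(4c_1)$, use $S\asymp R(0)$, and decrease $c$ if necessary.

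**Part (iii).** We couple the leading mode to the modes that are currently being learned. Let $X=T_gL$, $\xi_j=T_g\kappa_j$, and $J=\{j:1\le\xi_j\le k_0\}$. Choose the constant $k_0$ so large that $f_J=\sum_{j\in J}f_ju_j$ satisfies $\|f_J\|^2\asymp T^{-\beta}$ for large $T$. For large $T$ we also have $1\notin J$. Define
$$v=\operatorname{sign}(f_1)\frac{f_J}{\|f_J\|},\qquad\Delta=\epsilon\sqrt{\xi_1}\,(u_1\otimes v+v\otimes u_1),\qquad T_gL_g=X+\Delta .$$
For every $g$,
$$|\langle g,\Delta g\rangle|\le\epsilon\big(\xi_1\langle g,u_1\rangle^2+\langle g,v\rangle^2\big)\le\epsilon\langle g,Xg\rangle .$$
Hence $(1-\epsilon)L\preceq L_g\preceq(1+\epsilon)L$. The linear term in Lemma A.2 contributes
$$\langle p,Zf\rangle=-\epsilon\sqrt{\xi_1}\,\frac{|f_1|}{\|f_J\|}\sum_{j\in J}(\gamma_1+\gamma_j)f_j^2\,\frac{e^{-\xi_j}-e^{-\xi_1}}{\xi_1-\xi_j}\le-c_2\,\epsilon\,T^{-(1+\beta)/2}.$$
Here we used that $\xi_1\asymp T$ and that $\gamma_j$ and $e^{-\xi_j}$ are bounded below on $J$.

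Take $\epsilon=c'T^{(1-\beta)/2}$, which tends to zero. The remainder in Lemma A.2 contributes at most
$$4\epsilon^2\|p\|\sqrt Q\lesssim\epsilon^2T^{-(1+\beta)/2}=o(T^{-\beta}).$$
Also $A_0\le\rho(T/2)\le c_3T^{-\beta}$. Therefore
$$A\le\big(c_3-c_2c'+o(1)\big)T^{-\beta}.$$
For large $c'$ this is negative, and (A.1) gives $R(\alpha)>R(0)$ for all $\alpha>0$. Finally, $\|w\|^2\ge A^2/\|p\|^2\ge4A^2/S$. This exceeds $\rho(T)$ for large $c'$, so the guide is weaker than the baseline. ∎

### A.4 Guide width and proof of Theorem 3

By Lemma A.1 and (A.4),
$$S/2\le\mathbb EA\le\sum_jr_j|f_j|^2=\rho(T/2),$$
so $\mathbb EA\asymp T^{-\beta}$. Appendix A.2 also gives $\mathbb EC\le G\le\mathbb E\|w\|^2$. We will show that these last three quantities are all of order $T^{-\beta}+m^{-a\beta}$. The theorem then follows from (A.2) and
$$\alpha^\star=\frac{2\,\mathbb EA}{\mathbb EC},\qquad R(0)-\min_\alpha R(\alpha)=\frac{(\mathbb EA)^2}{\mathbb EC}.$$

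**Lower bound.** By (A.4),
$$\mathbb EC\ge\sum_jh_j^2b_j^2|f_j|^2\ge C_0\gtrsim T^{-\beta}.$$
This suffices when $m^a>T$. Otherwise, $h_j\gtrsim1$ for all $j\le2m$. The operator $I-B$ is a positive contraction of rank at most $m$, so $\sum_{j\le2m}b_j\ge m$. Cauchy–Schwarz gives $\sum_{j\le2m}b_j^2\ge m/2$. Hence $\mathbb EC\gtrsim m\cdot m^{-1-a\beta}=m^{-a\beta}$.

**Upper bound.** For $m<8$, use $\|w\|\le\|f\|$. Now let $m\ge8$. From $e^{-s}\le(1+s)^{-1}$ and (A.5),
$$\mathbb E\|w\|^2=\mathbb E\langle f,e^{-TL_g}f\rangle\le\sum_j\pi_j|f_j|^2,$$
where the ridge variational formula gives
$$\pi_j=\mathbb E\langle u_j,(I+TL_g)^{-1}u_j\rangle=\mathbb E\min_{v\in\mathbb R^m}\big\{\|u_j-\Phi v\|^2+|v|^2/T\big\}\le1 .$$
Let $k=\lfloor m/2\rfloor$, and let $\Pi$ project onto the orthogonal complement of $\{z_i:i\le k,\ i\ne j\}$. Test the minimum with
$$v=\sqrt{m/\kappa_j}\;\Pi z_j/|\Pi z_j|^2 .$$
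The residual $u_j-\Phi v$ vanishes in mode $j$ and in all modes $i\le k$. The remaining $z_i$ are independent of $v$. Moreover, $|\Pi z_j|^2$ is chi-squared with at least $m/2$ degrees of freedom, so
$$\mathbb E|v|^2\le\frac{m}{\kappa_j(m/2-2)}\le\frac4{\kappa_j}.$$
It follows that
$$\pi_j\le\frac4{\kappa_j}\Big(\frac1T+\frac1m\sum_{i>k}\kappa_i\Big)\lesssim\frac\lambda{\kappa_j},\qquad\lambda=T^{-1}+m^{-a}.$$
By (A.3), $\mathbb E\|w\|^2\lesssim\lambda^\beta\lesssim T^{-\beta}+m^{-a\beta}$. ∎

### A.5 One draw and proof of Proposition 4

Split $A=A_{\rm d}+A_{\rm o}$, where
$$A_{\rm d}=\sum_j\gamma_jB_{jj}|f_j|^2,\qquad A_{\rm o}=\lim_{N\to\infty}\sum_{i<j\le N}(\gamma_i+\gamma_j)B_{ij}\langle f_i,f_j\rangle .$$

**Diagonal part.** Jensen's inequality gives $B_{jj}\ge\exp(-T_g\kappa_j|z_j|^2/m)$. By Lemma A.1,
$$2A_{\rm d}\ge\sum_jS_j\,\mathbf 1\{|z_j|^2\le m\}.$$
The indicators are independent. Each has mean at least $1/2$, because the median of a gamma law is below its mean (Chen and Rubin, 1986). The sum therefore has mean at least $S/2$ and variance at most $S^2/(4N_T)$. Chebyshev's inequality gives
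$$\mathbb P(2A_{\rm d}<3S/8)\le16/N_T .$$

**Off-diagonal part.** Sign changes of the $z_j$ show that $\mathbb EB_{ij}B_{kl}=0$ for distinct pairs $i<j$ and $k<l$. Fatou's lemma and Lemma A.1 give
$$\mathbb EA_{\rm o}^2\le2\sum_{i\ne j}\gamma_i^2|f_i|^2\,|f_j|^2\,\mathbb EB_{ij}^2\le\frac S{2N_T}\sum_{i\ne j}|f_j|^2\,\mathbb EB_{ij}^2 .$$
By (A.5), $\mathbb E\|w\|^2=\sum_{i,j}|f_j|^2\mathbb EB_{ij}^2$ plus the squared norm of the component of $f$ in $\ker L$. Since $\mathbb EB_{jj}^2\ge b_j^2\ge r_j^2$, the last sum in the display is at most $G$. Markov's inequality gives
$$\mathbb P(2A_{\rm o}<-S/8)\le128\,G/(SN_T).$$

Finally, $\mathbb P(C>G/\delta)\le\delta$ because $\mathbb EC\le G$. A union bound and (A.1) complete the proof. ∎

Under (P), $S_j\asymp T^{-\beta-1/a}\,\tau_j^{1+\beta+1/a}e^{-2\tau_j}$. Hence $N_T\gtrsim T^{1/a}$, as used in Section 5.1.

### A.6 Shared data and proof of Proposition 6

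We use the following consequence of the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017).

**Fact A.3.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. in a separable Hilbert space, with $\|\psi\|^2\le\Lambda$ and $\mathbb E\,\psi\otimes\psi\preceq I$. Let $\epsilon,\delta\in(0,1)$. There is a universal $c$ such that, if $n\ge c\Lambda\epsilon^{-2}\log((2+\Lambda)/\delta)$, then*
$$\Big\|\frac1n\sum_i\psi_i\otimes\psi_i-\mathbb E\,\psi\otimes\psi\Big\|\le\epsilon$$
*with probability at least $1-\delta$.*

Write $\|\cdot\|_n$ for the root mean square over the sample. Implied constants in this subsection are universal.

**Lemma A.4 (Empirical flow).** *Take a kernel bounded by one, with separable RKHS and operator $L$. Let a label $Y$ have conditional mean $g$ and satisfy $\mathbb E[|Y-g(x_t)|^2\mid x_t]\le\sigma^2$. Let $\theta_s$ and $\hat\theta_s$ be the population and empirical flows at time $s>0$. Put*
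$$q=\langle g,(I+sL)^{-1}g\rangle,\qquad \mathcal V=\sigma^2\operatorname{tr}[sL(I+sL)^{-1}]+sq,\qquad\ell=\log((2+s)/\delta).$$
*If $n\ge cs\ell$ for a large universal $c$, then the following hold with probability at least $1-2\delta$.*

*(i) $\|\hat\theta_s-\theta_s\|^2+\|\hat\theta_s-\theta_s\|_n^2\lesssim(\ell+1/\delta)\,\mathcal V/n$.*

*(ii) For every array $e$ of labels, the empirical flow on $e$ has $\mathcal H_2$ norm at most $2\|e\|_n$ at time $s$.*

*Proof.* Work in the RKHS, with norm $\|\cdot\|_{\mathsf K}$ and kernel sections $\mathsf K_x$. Let $\Sigma=\mathbb E\,\mathsf K_{x_t}\otimes\mathsf K_{x_t}$ and $\mu=\mathbb E\,\mathsf K_{x_t}Y$, with empirical versions $\hat\Sigma$ and $\hat\mu$. Put $M=I+s\Sigma$.

Apply Fact A.3 to $\sqrt sM^{-1/2}\mathsf K_{x_t}$. With probability at least $1-\delta$,
$$-\epsilon M\preceq s(\hat\Sigma-\Sigma)\preceq\epsilon M,\qquad\epsilon^2\asymp s\ell/n,\quad\epsilon\le1/4 .$$
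On this event, the norm $\|\theta\|_*=s^{-1/2}\|M^{1/2}\theta\|_{\mathsf K}$ satisfies $\|\theta\|\le\|\theta\|_*$ and $\|\theta\|_n^2\le\frac54\|\theta\|_*^2$.

The population ridge solution $\bar\theta=sM^{-1}\mu$ obeys
$$\mu=\Sigma\bar\theta+\bar\theta/s,\qquad\|\bar\theta-g\|^2+\|\bar\theta\|_{\mathsf K}^2/s=q .$$
Let $\zeta=(\hat\mu-\hat\Sigma\bar\theta)-(\mu-\Sigma\bar\theta)$. This is a centered i.i.d. average, so
$$s\,\mathbb E\|M^{-1/2}\zeta\|_{\mathsf K}^2\le\frac1n\mathbb E\Big[s\|M^{-1/2}\mathsf K_{x_t}\|_{\mathsf K}^2\,|Y-\bar\theta(x_t)|^2\Big]\le\frac{\mathcal V}n.\tag{A.6}$$

Set $\Psi=\int_0^se^{-u\hat\Sigma}du$ and $F_u=e^{-u\hat\Sigma}-e^{-u\Sigma}$. Substituting $\hat\mu=\hat\Sigma\bar\theta+\bar\theta/s+\zeta$ into $\hat\theta_s=\Psi\hat\mu$, and doing the same for $\theta_s$, gives
$$\hat\theta_s-\theta_s=\Psi\zeta-F_s\bar\theta+\frac1s\int_0^sF_u\bar\theta\,du .$$
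We have $\Psi\preceq2s(I+s\hat\Sigma)^{-1}\preceq4sM^{-1}$. For $0<u\le s$, Lemma A.2 applies with $X=u\Sigma$ and $\Delta=u(\hat\Sigma-\Sigma)$. Since $M\preceq(s/u)(I+u\Sigma)$, it gives $\|M^{1/2}F_u\|\le4\epsilon\sqrt{s/u}$. Consequently,
$$\|\hat\theta_s-\theta_s\|_*\le4\sqrt s\,\|M^{-1/2}\zeta\|_{\mathsf K}+12\epsilon\sqrt q .$$
Markov's inequality and (A.6) prove (i).

For (ii), let $\theta$ be the empirical flow on $e$. Use $M\preceq2(I+s\hat\Sigma)$ and the singular value decomposition of the sampling map:
$$\|\theta\|_*^2\le2\sup_{\xi>0}\frac{(1+\xi)(1-e^{-\xi})^2}\xi\,\|e\|_n^2\le4\|e\|_n^2 .\qquad∎$$

*Proof of Proposition 6.* Let $\widehat H$ be the linear map from labels to the main model's empirical flow at time $T$. Let $\widehat{\mathcal D}_{\rm weak}$ be the empirical guide. Then
$$\widehat{\mathcal D}^{(\alpha)}=\widehat H[x_0]+\alpha\widehat H[x_0-\mathcal D_{\rm weak}]-\alpha\widehat H[\widehat{\mathcal D}_{\rm weak}-\mathcal D_{\rm weak}].$$
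The population guide $\mathcal D_{\rm weak}$ does not depend on the sample. Lemma A.4(i) therefore compares the first two terms with $H_Tf$ and $\alpha H_Tw$. For the second label,
$$q\le\|w\|^2\le\langle f,(I+TL_g)^{-1}f\rangle .$$

Lemma A.4(ii) holds for all label arrays at once, including data-dependent ones. It bounds the third term by $2\alpha\|\widehat{\mathcal D}_{\rm weak}-\mathcal D_{\rm weak}\|_n$. Lemma A.4(i), applied to the guide's kernel at time $T/2$, controls this norm.

In all three applications, $\mathcal V\le V(L)+V(L_g)$; for the third, this uses that $\mathcal V$ increases with $s$. Replace $\delta$ by $\delta/6$ and take a union bound. ∎

### A.7 Scope of the results

All results concern fixed features and gradient flow. The necessity and sharpness statements range over the general joint laws allowed by He et al., in which any $f\in\mathcal H_2$ can be the posterior mean. They are not claimed for Gaussian corruption specifically. Theorem 3 leaves $\beta\ge1$ open, and Proposition 6 requires a bounded guide kernel.

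The error measure is denoising MSE throughout, and we draw no conclusion about FID. For sampling-time guidance, Backour et al. (2026) observe that denoising error and sample quality can move in opposite directions.
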